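\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\mA}{m_{\mathrm A}}
\newcommand{\mN}{m_{\mathrm N}}

\begin{document}
\title{Compressed Hypothesis Testing:\\ How Nonlinear Must the Mixing Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the identification of $k$ anomalous random variables among $n$ from mixed observations, each of which is a polynomial of degree at most $d$ in a fresh realization of all the variables. Cho, Xu and Lai posed this problem for general mixing functions and analyzed linear ones. We determine how the number of measurements depends on the degree. Let $\xi$ be an anomalous sample. For fixed $k$ and $d$, a broad class of nominal laws, and every anomalous law separated from the nominal one, the optimal number is $n/\E\min\{n,1+\xi^{2d}\}$ up to logarithmic factors. The lower bound allows adaptive designs, exact real observations and arbitrary decoders. It is attained by a memoryless nonlinearity followed by random linear mixing. For a standard Gaussian nominal law, we also find the exact exponent of $n$ for every such anomalous law when $d=o(\log n)$ and when $\log n\ll d\le n^{o(1)}$. In particular, a Gaussian anomaly of variance $\sigma^2>1$ requires $n^{1+o(1)}$ measurements in the first range and $n^{1/\sigma^2+o(1)}$ in the second, and a power of $n$ can be saved if and only if the degree is $\Omega(\log n)$. The main tool is a dimension-free inequality bounding the number of coordinates in which a polynomial can notice an outlier.
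\end{abstract}

\section{Introduction}

A sensor network or a spectrum monitor often has to find the few sources, among very many, whose statistics have changed. If the sources are read one at a time, the number of readings grows at least linearly with their number. One therefore hopes to do better with readings that depend on many sources at once.

Cho, Xu and Lai \cite{CXL}, following \cite{XL}, formalized this hope as \emph{compressed hypothesis testing}. Of $n$ independent random variables, $k$ have an anomalous law $f_2$ and the rest have a nominal law $f_1$. Each measurement is one real number, computed from a new realization of all $n$ variables. They showed that $O(k\log n/E)$ measurements suffice, where $E$ is a minimum Chernoff information of the design, and that mixing can increase $E$. Their model permits general mixing functions, while their analysis concerns linear ones. Since $E$ itself depends on $n$, the bound does not say which mixing functions can bring the number of measurements far below $n$.

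Some restriction on the functions is needed, because an arbitrary real number can encode the whole sample. We grade the functions by polynomial degree, so that $d=1$ is the case studied in \cite{CXL}, and ask what each further degree is worth.

Other work on mixed observations treats sequential search \cite{GXL} and several linear measurements per realization \cite{Durgin}. For linear mixing and a Gaussian mean shift $\mu$, the problem is a form of noisy compressed sensing, where the order $n/\mu^2$ is known even with adaptivity \cite{ACD}. Related bounds for linear sketches appear in \cite{PW,ANPW}. Nonlinear summaries have mostly been studied under a limit on the number of bits \cite{Shamir,BGMNW,BHO}; the closest such problem is Shamir's hide-and-seek problem \cite{Shamir}. Bit counting does not see the degree, since a few bits can already name the largest coordinate. The low-degree method \cite{KWB} does see the degree, but it controls the means and variances of polynomials and not what a decoder can extract from their exact values. Lower bounds for tests that threshold a single polynomial were obtained, for a different problem, in \cite{DKLP}. We know of no earlier matching bounds for anomaly identification with polynomial measurements of degree $d\ge2$.

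We make three contributions. First, we prove an inequality for a single measurement (Theorems \ref{thm:lift} and \ref{thm:exact}). Up to logarithms, a polynomial of fixed degree $d$ in Gaussian variables can notice an outlier of size $x$ in at most about $1+x^{2d}$ coordinates. Second, we give two non-adaptive schemes of the form $Y=\sum_i a_ih(X_i)$, both decoded by counting. Third, we show that the resulting bounds match, as summarized in Table \ref{tbl:summary}. In these regimes, cross terms, adaptivity and unlimited precision do not improve the exponent of $n$. For the variance anomalies used as examples in \cite{CXL}, the results give a phase transition at degree $\Theta(\log n)$.

\begin{table}[t]
\caption{Optimal number of measurements for fixed $k$, where $\xi\sim f_2$}
\label{tbl:summary}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Nominal law} & \textbf{Degree} & \textbf{Number of measurements} & \textbf{Up to a factor}\\
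\hline\hline
General (Theorem \ref{thm:fixed}) & fixed & $n/\E\min\{n,1+\xi^{2d}\}$ & $(\log n)^{O(1)}$\\
\hline
$\cN(0,1)$ (Theorem \ref{thm:growing}) & $d=o(\log n)$ & $n/\E\min\{n,(1+\xi^2/d)^d\}$ & $n^{o(1)}$\\
\hline
$\cN(0,1)$ (Theorem \ref{thm:growing}) & $\log n\ll d\le n^{o(1)}$ & $n/\E\min\{n,e^{\xi^2/2}\}$ & $n^{o(1)}$\\
\hline
\end{tabular}
\end{table}

Section \ref{sec:model} fixes the model. Section \ref{sec:limits} proves the lower bounds and Section \ref{sec:algo} gives the algorithms. Section \ref{sec:char} combines them, Section \ref{sec:examples} works out examples, and Section \ref{sec:conclusion} lists what remains open. Two auxiliary lemmas are proved in the Appendix.

\textbf{Notations}: Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise. We write $D$ for relative entropy, $\TV$ for total variation distance, and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $H$ is a metric, that $H^2$ is jointly convex, and that $H^2\le\TV$ and $2H^2\le D$. The norm of a standard Gaussian vector in $\R^r$ is denoted by $\chi_r$.

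\section{Mathematical Models}
\label{sec:model}

Let $1\le k\le n/2$, and let $\cK\subset\{1,\dots,n\}$ be an unknown set of size $k$. The vectors $\bX^1,\bX^2,\ldots\in\R^n$ are independent and have independent coordinates, with $X_i^j\sim f_2$ for $i\in\cK$ and $X_i^j\sim f_1$ otherwise. Both laws are known. The law $f_2$ need not have a density and may depend on $n$. Throughout, $\xi\sim f_2$. A scheme with $m$ measurements observes the exact values
\[
Y^j=g^j(X_1^j,\dots,X_n^j),\qquad 1\le j\le m,
\]
where each $g^j$ is a real polynomial of total degree at most $d$, and $d\ge1$.

A scheme may use a random seed, which the decoder knows. It is \emph{non-adaptive} if $g^j$ depends only on the seed; this covers the three measurement types of \cite{CXL}. It is \emph{adaptive} if $g^j$ may also depend on $Y^1,\dots,Y^{j-1}$. Let $\mN$ and $\mA$ be the least $m$ for which a non-adaptive, respectively adaptive, scheme outputs $\cK$ with probability at least $3/4$ for every $\cK$. Clearly $1\le\mA\le\mN$.

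We call the laws \emph{$\delta$-separated} if $\TV(f_1,f_2)\ge\delta$. In that case, separate sampling and Hoeffding's inequality give
\begin{equation}\label{eq:separate}
\mN\le C\delta^{-2}n\log n.
\end{equation}

We will use the Carbery--Wright inequality \cite{CW}: if $q\ne0$ has degree at most $d$ and $\bX$ is a standard Gaussian vector of any dimension, then
\begin{equation}\label{eq:CW}
\Pb\big(|q(\bX)|\le\epsilon\,(\E q(\bX)^2)^{1/2}\big)\le Cd\,\epsilon^{1/d}\qquad(\epsilon>0).
\end{equation}

\section{Limits of Polynomial Mixing}
\label{sec:limits}

Let $\bX$ be a standard Gaussian vector of dimension at most $n$, and let $g$ have degree at most $d$. Write $Q$ for the law of $g(\bX)$, and $Q_{i,x}$ for its law when $X_i$ is replaced by the number $x$. A superscript $\eta$ denotes convolution with $\cN(0,\eta^2)$.

\subsection{A Single Noisy Measurement}

The following quantity will bound the number of coordinates in which the value $x$ can be noticed.

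\begin{definition}[Visibility Function]
For $x\in\R$, let
\[
\Gamma_d(x):=\inf_{r\in\{2,3,\dots\}}\ \frac{\binom{r+d}{d}}{\Pb(\chi_r\ge|x|)}\ \ge1.
\]
\end{definition}

We need two estimates:
\begin{equation}\label{eq:Gamma}
\Gamma_d(x)\le Ce^d\,(1+x^2/d)^d,\qquad\qquad \Gamma_d(x)\le3d^2e^{x^2/2}.
\end{equation}
For the first, take $r=\lceil x^2\rceil+2$. Then $\binom{r+d}{d}\le e^d(1+r/d)^d\le e^{d+3}(1+x^2/d)^d$, and $\inf_r\Pb(\chi_r^2\ge r)>0$ by the central limit theorem. For the second, take $r=2$ and use $\Pb(\chi_2\ge|x|)=e^{-x^2/2}$.

\begin{theorem}\label{thm:lift}
If $\operatorname{Var}g(\bX)=1$, then for every $x\in\R$ and $\eta>0$,
\[
\sum_i D\big(Q^\eta_{i,x}\,\big\|\,Q^\eta\big)\le\frac12\,\Gamma_d(x)\log(1+\eta^{-2}).
\]
\end{theorem}

The difficulty is that a large outlier is very rare under the nominal law, so the information that $g(\bX)$ carries about $X_i$ says little about it. We pass to a larger experiment in which outliers are typical: we observe $g$ on an entire random sphere. For each $i$, one can choose a point of that sphere with an outlier in coordinate $i$ and nominal values in all the others.

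Restriction to a random Gaussian circle was used by Kane \cite{Kane}. Gaussian channel capacity was applied to linear sketches in \cite{PW}, and summing information over independent coordinates is standard in communication bounds such as \cite{Shamir}. The step that we believe to be new is the choice of a separate point for each coordinate, on a sphere whose dimension is matched to the size of the outlier.

\begin{IEEEproof}
We may assume $\E g(\bX)=0$. Fix $r\ge2$. Let $V$ be the space of restrictions to the unit sphere of $\R^r$ of polynomials of degree at most $d$, and let $M=\dim V\le\binom{r+d}{d}$. Take a basis $e_1,\dots,e_M$ of $V$ that is orthonormal for the uniform probability measure. The function $\sum_ae_a^2$ does not depend on the choice of basis, and $V$ is rotation invariant. Hence $\sum_ae_a(z)^2=M$ for every unit vector $z$.

Let $G$ be a matrix with independent rows $G_i\sim\cN(0,I_r)$, one for each coordinate of $\bX$. The function $z\mapsto g(Gz)$ belongs to $V$, so
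\[
g(Gz)=\sum_{a=1}^MA_ae_a(z)
\]
for a vector $A\in\R^M$ determined by $G$. For each fixed unit $z$, the vector $Gz$ is standard Gaussian. Averaging over $z$ gives $\E\|A\|^2=1$.

Put $B=A+\eta M^{-1/2}W$, where $W\sim\cN(0,I_M)$ is independent of $G$. Independence of the rows and the Gaussian maximum entropy bound give
\begin{equation}\label{eq:capacity}
\sum_iI(G_i;B)\le I(G;B)\le\frac M2\log(1+\eta^{-2}).
\end{equation}
For a fixed unit $z$, define $B(z)=\sum_aB_ae_a(z)$. This equals $g(Gz)$ plus an $\cN(0,\eta^2)$ variable independent of $G$. Its law is therefore $Q^\eta$.

Now fix $v\in\R^r$ with $\|v\|\ge|x|$. Since $r\ge2$, there is a unit vector $z$ with $\langle v,z\rangle=x$. Conditionally on $G_i=v$, the $i$-th coordinate of $Gz$ equals $x$, and the other coordinates are still independent standard Gaussians. The conditional law of $B(z)$ is thus $Q^\eta_{i,x}$. Applying data processing to the fixed map $B\mapsto B(z)$, we get
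\[
D\big(Q^\eta_{i,x}\,\|\,Q^\eta\big)\le D\big(P_{B|G_i=v}\,\|\,P_B\big)\qquad\text{whenever }\|v\|\ge|x|.
\]
The right side is nonnegative for all $v$, and its mean over $v\sim\cN(0,I_r)$ is $I(G_i;B)$. Consequently
\[
\Pb(\chi_r\ge|x|)\,D\big(Q^\eta_{i,x}\,\|\,Q^\eta\big)\le I(G_i;B).
\]
Sum over $i$, apply \eqref{eq:capacity}, and optimize over $r$.
\end{IEEEproof}

\subsection{A Single Exact Measurement}

The bound in Theorem \ref{thm:lift} is only logarithmic in $1/\eta$. We can therefore make the noise too small to matter. The next lemma is proved in Appendix \ref{apx:noise}.

\begin{lemma}\label{lem:noise}
There is an absolute constant $C_0$ with the following property. Let $\operatorname{Var}g(\bX)=1$ and $\eta=(C_0nd)^{-8d}$. Then $\TV(Q,Q^\eta)\le1/n$, and for every $i$ and $x$,
\[
\TV(Q_{i,x},Q^\eta_{i,x})\le1/n\qquad\text{or}\qquad D(Q^\eta_{i,x}\,\|\,Q^\eta)\ge\log n.
\]
\end{lemma}

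\begin{theorem}\label{thm:exact}
For every polynomial $g$ of degree at most $d$ in at most $n$ standard Gaussian variables, and every $x\in\R$,
\[
\sum_iH^2(Q_{i,x},Q)\le Cd\log(nd)\,\Gamma_d(x).
\]
\end{theorem}

\begin{IEEEproof}
Constant polynomials are trivial, so normalize the variance to one and take $\eta$ from Lemma \ref{lem:noise}. For every $i$,
\[
H^2(Q_{i,x},Q)\le2D(Q^\eta_{i,x}\,\|\,Q^\eta)+6/n.
\]
In the first alternative of the lemma, this follows from the triangle inequality through $Q^\eta_{i,x}$ and $Q^\eta$. In the second, the right side exceeds one. Now sum over $i$ and use Theorem \ref{thm:lift}, noting that $\log(1+\eta^{-2})\le Cd\log(nd)$.
\end{IEEEproof}

\subsection{Adaptive and Non-Adaptive Measurements}

For an arbitrary pair $f_1,f_2$ and a given polynomial, let $P_0$ be the law of the measurement when all variables are nominal. Let $P_i$ be its law when only $X_i$ is anomalous. The following reduction is proved in Appendix \ref{apx:adaptive}.

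\begin{lemma}\label{lem:adaptive}
If $\sum_iH^2(P_i,P_0)\le\Delta$ for every polynomial of degree at most $d$ in at most $n$ variables, then $\mA\ge cn/\Delta$.
\end{lemma}

\begin{theorem}\label{thm:converse}
Let $f_1=\cN(0,1)$. For every $f_2$, $d$ and $1\le k\le n/2$,
\[
\mA\ge\frac{c\,n}{d\log(nd)\;\E\min\{n,\Gamma_d(\xi)\}},\qquad\qquad
\mN\ge\frac{c\,n}{d^2\;\E\,\Gamma_d(\xi)}.
\]
\end{theorem}

\begin{IEEEproof}
By convexity, $\sum_iH^2(P_i,P_0)\le\E\sum_iH^2(Q_{i,\xi},Q)$. The last sum is at most $n$, and it also obeys Theorem \ref{thm:exact}. Lemma \ref{lem:adaptive} gives the first bound.

For the second, take a successful non-adaptive scheme. We may assume $n\ge32$ and $m\le n/4$, since otherwise the bound is immediate. Fix the positions of $k-1$ anomalies, and let the last position $J$ be uniform among the remaining $n'=n-k+1$ indices. Fix the seed and all realizations of the $k-1$ known anomalies so that the success probability stays at least $3/4$. The measurements are now fixed polynomials in $n'$ variables. Discard the constant ones, normalize the others, and add independent noise at the level of Lemma \ref{lem:noise}.

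Let $S$ be the sum, over the measurements, of $\E\,D(Q^\eta_{J,\xi}\,\|\,Q^\eta)$. Theorem \ref{thm:lift} gives
\[
S\le Cmd\log(nd)\,\E\,\Gamma_d(\xi)/n.
\]
By conditional independence and convexity, the mutual information between $J$ and the noisy data is at most $S$. By Lemma \ref{lem:noise} and Markov's inequality, the total variation distance between the noisy and exact data, averaged over $J$, is at most $m/n+S/\log n$. Fano's inequality yields
\[
\frac34\le\frac{S+\log2}{\log n'}+\frac mn+\frac S{\log n}.
\]
Since $n'\ge\max\{16,\sqrt n\}$, we obtain $S\ge(\log n)/12$. The bound follows from $\log(nd)\le d\log n$.
\end{IEEEproof}

In particular, for fixed $d$ and fixed $f_2$ with $\E\xi^{2d}<\infty$, no non-adaptive scheme succeeds with $o(n)$ measurements.

\section{Efficient Algorithms with Polynomial Measurements}
\label{sec:algo}

Both algorithms take independent measurements, each of which \emph{flags} some indices. Suppose that one measurement flags each anomalous index with probability at least $\pi$, and each nominal index with probability at most $\pi/2$. The \emph{counting decoder} outputs the indices flagged at least $3\pi m/4$ times. By Chernoff's bound and a union bound, it succeeds with $m=\lceil C\log n/\pi\rceil$.

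We also use a simple choice of level. If $W\ge0$, $1\le T\le n$ and $4\le\Lambda\le\E\min\{T,1+W\}$, then some $u\in[1,T]$ satisfies
\begin{equation}\label{eq:level}
u\,\Pb(W\ge u)\ge\frac{\Lambda}{4\log n}.
\end{equation}
Otherwise we would have $\Lambda\le2+\int_1^T\Pb(W\ge u)\,du\le2+\Lambda/4$.

\subsection{Threshold Based Algorithm}

Algorithm \ref{alg:threshold} is a random group test applied after a memoryless nonlinearity. It works for any nominal law.

\begin{algorithm}[t]
\KwData{Polynomial $h$, level $u$, inclusion probability $\rho$}
\KwResult{The set of anomalous variables}
For each measurement, draw independent $a_i$ equal to $+1$, $-1$, $0$ with probabilities $\rho/2$, $\rho/2$, $1-\rho$\;
Observe $Y=\sum_ia_ih(X_i)$. If $|Y|\ge\sqrt u$, flag every $i$ with $a_i\ne0$\;
Apply the counting decoder\;
\caption{Threshold based testing}
\label{alg:threshold}
\end{algorithm}

\begin{theorem}\label{thm:threshold}
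Let $f_1,f_2$ be $\delta$-separated. Let $h$ be a univariate polynomial of degree at most $d$ with $\E_{X\sim f_1}h(X)^4\le1$. Then
\[
\mN\le\frac{C\delta^{-2}\,n\log^5n}{\E\min\{n/k,\ 1+h(\xi)^2\}}.
\]
\end{theorem}

\begin{IEEEproof}
Call the denominator $\Lambda$, and put $L=200\log n$. If $\Lambda<L^4$, use \eqref{eq:separate}. Otherwise, \eqref{eq:level} gives $u\le n/k$ such that $w=\Pb(h(\xi)^2\ge u)$ satisfies
\[
uw\ge50\Lambda/L\ge50L^3.
\]
Run Algorithm \ref{alg:threshold} with $\rho=u/(nL)$, and note that $k\rho\le1/L$. Fix an index $i$ and condition on $a_i\ne0$.

If $i$ is anomalous and $h(X_i)^2\ge u$, then at least one of the two signs of $a_i$ gives $|Y|\ge\sqrt u$. So $i$ is flagged with conditional probability at least $w/2$.

If $i$ is nominal, split $Y$ into its anomalous part $Y_2$ and its nominal part $Y_1$. Truncating the terms of $Y_2$ at $\sqrt u$ and applying Chebyshev's inequality gives
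\[
\Pb(|Y_2|\ge\sqrt u/2)\le\frac{4k\rho}{u}\,\E\min\{u,h(\xi)^2\}\le\frac{4\Lambda}{uL}\le\frac w8.
\]
The expected number of terms in $Y_1$ is at most $1+u/L\le2u/L$. By the fourth moment assumption, the probability that one of them exceeds $\sqrt u/L$ in absolute value is at most $2L^3/u$. After truncation at that level, the terms are independent and symmetric, with total variance at most $2u/L$. Bernstein's inequality gives
\[
\Pb(|Y_1|\ge\sqrt u/2)\le\frac{2L^3}{u}+2e^{-L/18}\le\frac{3L^3}u\le\frac w8.
\]
Thus the counting decoder applies with $\pi=\rho w/2$, and it needs at most $Cn\log^3n/\Lambda$ measurements.
\end{IEEEproof}

\subsection{Label Based Algorithm}

A group test loses its power when nominal variables also produce outliers. At higher degree, the measurement can instead report \emph{which} variable was large. Algorithm \ref{alg:label} does this with the familiar device of weighting each variable by its label.

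\begin{algorithm}[t]
\KwData{Polynomial $q$, group size $N$}
\KwResult{The set of anomalous variables}
For each measurement, draw a uniformly random sequence $i_1,\dots,i_N$ of distinct indices\;
Observe $Y=\sum_{a=1}^Na\,q(X_{i_a})$. If $|Y-a|<1/2$ for some $a\in\{1,\dots,N\}$, flag $i_a$\;
Apply the counting decoder\;
\caption{Label based testing}
\label{alg:label}
\end{algorithm}

\begin{theorem}\label{thm:label}
Let $f_1=\cN(0,1)$ and $f_2$ be $\delta$-separated. If $0<\epsilon<1$, $1\le T\le n/k$ and $d\ge2100\,\epsilon^{-2}\log T$, then
\[
\mN\le\frac{C\delta^{-2}\,n\,T^\epsilon\log^6n}{\E\min\{T,e^{\xi^2/2}\}}.
\]
\end{theorem}

\begin{IEEEproof}
Call the denominator $\Lambda$. If $\Lambda<512\,T^\epsilon\log n$, use \eqref{eq:separate}. Otherwise, \eqref{eq:level} gives $u\le T$ such that, with $s=\sqrt{2\log u}$ and $w=\Pb(|\xi|\ge s)$,
\[
uw\ge\frac{\Lambda}{4\log n},\qquad u^{1-\epsilon}w\ge128.
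\]

Suppose first that $\Pb(|\xi|>4s)\ge w/2$. For any integer $\ell\ge1$, the polynomial
\begin{equation}\label{eq:monomial}
h_\ell(x)=x^\ell/(4\ell)^{\ell/2}
\end{equation}
has fourth moment $(4\ell-1)!!/(4\ell)^{2\ell}\le1$ under $f_1$. Take $\ell=\lceil\log u\rceil\le\min\{d,s^2\}$. Then $h_\ell(x)^2\ge4^\ell\ge u$ for $|x|>4s$. The denominator in Theorem \ref{thm:threshold} is therefore at least $uw/2$, and that theorem gives the claim.

In the remaining case, $\Pb(s\le|\xi|\le4s)\ge w/2$. Let $b=\lceil1024\,\epsilon^{-2}\log u\rceil$, and define
\[
q(x)=\sum_{j\ge b(1-\epsilon/2)/16}\binom bj\Big(\frac{x^2}{16s^2}\Big)^j\Big(1-\frac{x^2}{16s^2}\Big)^{b-j}.
\]
Its degree is at most $2b\le d$. Hoeffding's inequality for the binomial law gives
\[
|q(x)|\le u^{-2}\ \text{ for }|x|\le s\sqrt{1-\epsilon},\qquad
|q(x)-1|\le u^{-2}\ \text{ for }s\le|x|\le4s.
\]
Run Algorithm \ref{alg:label} with $N=\lfloor u^{1-\epsilon}/4\rfloor$, so that $Nw\ge u^{1-\epsilon}w/8\ge16$.

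An anomalous index $i$ is selected with probability $N/n$; suppose that $i=i_a$. No other anomaly is selected with probability at least $1-kN/n\ge3/4$. Given this, all selected nominal variables have absolute value at most $s\sqrt{1-\epsilon}$ with probability at least $1-Nu^{-(1-\epsilon)}\ge3/4$. If also $s\le|X_i|\le4s$, then $|Y-a|\le N^2/u^2<1/2$. Hence $i$ is flagged with probability at least $\pi=Nw/(4n)$.

Each measurement flags at most one index. By symmetry, a given nominal index is flagged with probability at most $1/(n-k)\le2/n\le\pi/2$. The counting decoder therefore needs at most $CnT^\epsilon\log^2n/\Lambda$ measurements.
\end{IEEEproof}

\section{Characterization of the Optimal Number of Measurements}
\label{sec:char}

We now combine the bounds. At fixed degree, the nominal law need not be Gaussian.

\begin{theorem}\label{thm:fixed}
Fix $d$ and $\delta>0$. Suppose that $f_1$ has a finite moment of order $4d$ and a density that is bounded away from zero on some interval. Put $\Lambda(T)=\E\min\{T,1+\xi^{2d}\}$. For all $1\le k\le n/2$ and every law $f_2$ that is $\delta$-separated from $f_1$,
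\[
\frac{c\,n}{\Lambda(n)\,(\log n)^{d+2}}\ \le\ \mA\ \le\ \mN\ \le\ \frac{C\,n\log^5n}{\Lambda(n/k)}.
\]
The constants depend only on $f_1$, $d$ and $\delta$.
\end{theorem}

Since $\Lambda(n)\le k\Lambda(n/k)$, the bounds agree up to logarithmic factors whenever $k\le(\log n)^{O(1)}$. Example 1 below shows that they can also agree for much larger $k$. Some condition of continuity is necessary: for binary variables, the single linear measurement $\sum_i2^iX_i$ reveals the whole sample.

\begin{IEEEproof}
The upper bound is Theorem \ref{thm:threshold} with $h(x)=x^d/(\E_{f_1}X^{4d})^{1/4}$.

For the lower bound, we extract a Gaussian component from $f_1$. An affine change of variable preserves degrees and changes $\Lambda$ by a bounded factor. So assume that the density of $f_1$ is at least $a>0$ on $[-1,1]$. Let $\tau=(8\log n)^{-1/2}$ and $\gamma=\cN(0,\tau^2)$, and let $\gamma'$ be $\gamma$ conditioned on $[-1,1]$. Then $\TV(\gamma,\gamma')\le n^{-4}$, and the density of $\gamma'$ is at most $1/\tau$. With $\beta=a\tau$, there is therefore a law $f_0$ such that
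\[
f_1=\beta\gamma'+(1-\beta)f_0.\qquad\text{Put}\quad\tilde f=\beta\gamma+(1-\beta)f_0.
\]

Fix a polynomial $g$ of degree at most $d$ in at most $n$ variables. Let $\tilde P_{i,\nu}$ be its law when $X_i\sim\nu$ and all other variables have law $\tilde f$. We write $\tilde P_{i,x}$ when $\nu$ is the point mass at $x$.

An i.i.d.\ sample from $\tilde f$ can be generated as follows. Put each index in a set $U$ independently with probability $\beta$. Draw the variables in $U$ from $\gamma$ and the others from $f_0$. Let $\omega$ consist of $U$ and the values outside $U$. Given $\omega$, the measurement is a polynomial in Gaussian variables. Denote its law by $Q(\omega)$, and by $Q_{i,x}(\omega)$ when $X_i$, $i\in U$, is set to $x$. Then
\[
\tilde P_{i,x}=\E[\,Q_{i,x}(\omega)\mid i\in U\,],\qquad \tilde P_{i,\gamma}=\E[\,Q(\omega)\mid i\in U\,].
\]
Convexity, Theorem \ref{thm:exact} and \eqref{eq:Gamma} give
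\begin{align*}
\sum_iH^2(\tilde P_{i,x},\tilde P_{i,\gamma})
&\le\frac1\beta\,\E\sum_{i\in U}H^2\big(Q_{i,x}(\omega),Q(\omega)\big)\\
&\le\frac{C\log n}{\beta}\,\Gamma_d(x/\tau)\le C(\log n)^{d+2}(1+x^{2d}).
\end{align*}
The left side is also at most $n$. Using convexity again, for every law $\nu$,
\begin{equation}\label{eq:nu}
\sum_iH^2(\tilde P_{i,\nu},\tilde P_{i,\gamma})\le C(\log n)^{d+2}\,\E_{X\sim\nu}\min\{n,1+X^{2d}\}.
\end{equation}
Apply \eqref{eq:nu} to $\nu=f_2$ and to $\nu=\tilde f$; the moment of order $2d$ of $\tilde f$ is bounded uniformly in $n$. Moreover, both $\TV(P_i,\tilde P_{i,f_2})$ and $\TV(P_0,\tilde P_{i,\tilde f})$ are at most $n^{-3}$. The triangle inequality now gives
\[
\sum_iH^2(P_i,P_0)\le C(\log n)^{d+2}\Lambda(n),
\]
and Lemma \ref{lem:adaptive} completes the proof.
\end{IEEEproof}

For a Gaussian nominal law, the degree may grow with $n$.

\begin{theorem}\label{thm:growing}
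Let $f_1=\cN(0,1)$, $k=n^{o(1)}$ and $n\to\infty$, with $\delta>0$ fixed. Uniformly over all laws $f_2$ that are $\delta$-separated from $f_1$, both $\mA$ and $\mN$ equal
\[
\frac{n^{1+o(1)}}{\E\min\{n,(1+\xi^2/d)^d\}}\quad\text{if }d=o(\log n),
\]
and
\[
\frac{n^{1+o(1)}}{\E\min\{n,e^{\xi^2/2}\}}\quad\text{if }d/\log n\to\infty\text{ and }d=n^{o(1)}.
\]
\end{theorem}

\begin{IEEEproof}
The lower bounds follow from Theorem \ref{thm:converse} and the two estimates in \eqref{eq:Gamma}.

For the first upper bound, apply Theorem \ref{thm:threshold} to the polynomial $h_d$ in \eqref{eq:monomial}. It satisfies $(1+x^2/d)^d\le8^d(1+h_d(x)^2)$, and $8^d=n^{o(1)}$. For the second, apply Theorem \ref{thm:label} with $T=n/k$ and $\epsilon=(2100\log n/d)^{1/2}\to0$. In both cases, replacing the truncation level $n/k$ by $n$ costs at most a factor $k=n^{o(1)}$.
\end{IEEEproof}

\section{Examples of Polynomial Mixing}
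\label{sec:examples}

In this section $f_1=\cN(0,1)$.

\subsection{Example 1: a shifted mean}

Let $f_2=\cN(\mu,1)$ with $\mu\ge1$, and fix $d$. Then $\Lambda(n)\le C\mu^{2d}$ and $\Lambda(n/k)\ge\frac12\min\{n/k,\mu^{2d}\}$, with $C$ depending on $d$. By Theorem \ref{thm:fixed}, for every $k\le n/2$ with $\mu^{2d}\le n/k$, the optimal number of measurements is $n/\mu^{2d}$ up to logarithmic factors. Mixing of degree $d$ thus raises the signal-to-noise ratio $\mu^2$ to the power $d$, and no further.

This also identifies when the nearly $k\log n$ measurements sought in \cite{CXL} are enough. A budget of $k(\log n)^{O(1)}$ suffices if and only if $\mu\ge(n/k)^{1/(2d)}(\log n)^{-O(1)}$.

\subsection{Example 2: an increased variance}

For a fixed pair of Gaussian laws, the saving grows exponentially with the degree until it saturates.

\begin{corollary}\label{cor:variance}
Fix $f_2=\cN(\mu,\sigma^2)$ with $\sigma>1$. There are $c,C>0$, depending only on $\mu$ and $\sigma$, such that for $k\le\sqrt n$ and $1\le d\le\log n$,
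\[
\frac{c\,n\,e^{-Cd}}{\log n}\le\mA\le\mN\le C\,n\,e^{-cd}\log^6n.
\]
Hence $n^{1-\Omega(1)}$ measurements suffice if and only if $d=\Omega(\log n)$. If $k=n^{o(1)}$ and $\log n\ll d\le n^{o(1)}$, then $\mA$ and $\mN$ equal $n^{1/\sigma^2+o(1)}$.
\end{corollary}

\begin{IEEEproof}
Since $\E\xi^{2d}\le(Cd)^d$, we have $\E\,\Gamma_d(\xi)\le e^{Cd}$, and Theorem \ref{thm:converse} gives the lower bound. Next, $\Pb(e^{\xi^2/2}\ge u)=u^{-1/\sigma^2+o(1)}$ as $u\to\infty$. Therefore
\[
\E\min\{T,e^{\xi^2/2}\}=T^{1-1/\sigma^2+o(1)}\qquad(T\to\infty).
\]
With $\epsilon=(1-\sigma^{-2})/3$, this expectation is at least $cT^{2\epsilon}$ for all $T\ge1$. Theorem \ref{thm:label} with $T=\exp(\epsilon^2d/2100)$ gives the upper bound. The threshold follows because $\mA$ and $\mN$ are non-increasing in $d$. The last statement follows from Theorem \ref{thm:growing}.
\end{IEEEproof}

For the pair $\cN(0,1)$, $\cN(0,100)$ simulated in \cite{CXL}, the exponent of $n$ falls from $1$ to $0.01$ as the degree passes through the order $\log n$. For fixed $f_2\ne f_1$ with $\sigma\le1$, we have $\E\min\{n,e^{\xi^2/2}\}=n^{o(1)}$, so by Theorem \ref{thm:converse} the exponent stays $1$ for all $d=n^{o(1)}$.

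This threshold cannot be seen by counting bits, because Algorithm \ref{alg:label} reads only $O(\log n)$ bits of each measurement. Nor can it be seen from means and variances. For $1<\sigma^2<2$, Bessel's inequality gives $\sum_i(\E_{P_i}Y-\E_{P_0}Y)^2\le C\operatorname{Var}_{P_0}Y$ at every degree, where $C$ is the finite chi-square divergence of $f_2$ from $f_1$. Nevertheless, logarithmic degree saves a power of $n$.

\subsection{Example 3: non-Gaussian anomalies}

Fix $k$. If $\Pb(|\xi|>s)=\Theta(s^{-\alpha})$ and $d$ is fixed, then $\Lambda(n)=n^{\max\{0,1-\alpha/(2d)\}}$ up to a logarithmic factor. The optimal number of measurements is $n^{\min\{1,\alpha/(2d)\}}$ up to logarithmic factors.

If $\Pb(|\xi|>s)=\exp(-\Theta(s^\alpha))$ with $0<\alpha<2$, take $d=\lceil\kappa\log n/\log\log n\rceil$ for a fixed $\kappa>0$. Then $\E(1+\xi^2/d)^d\le C^dd^{(2/\alpha-1)d}$, and the event $|\xi|\ge d^{1/\alpha}$ has probability $n^{-o(1)}$. Since $d^d=n^{\kappa+o(1)}$, Theorem \ref{thm:growing} gives the whole tradeoff: the optimal number of measurements is
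\[
n^{\max\{0,\;1-\kappa(2/\alpha-1)\}+o(1)}.
\]

\section{Conclusion}
\label{sec:conclusion}

We have characterized the value of polynomial mixing in compressed hypothesis testing. At fixed degree $d$, the saving over separate sampling is the truncated moment of order $2d$ of the anomaly, up to logarithmic factors. For a fixed Gaussian variance anomaly, saving a power of $n$ requires logarithmic degree, and logarithmic degree is enough.

Several points are not settled here. In the window $d=\Theta(\log n)$ we do not obtain the exact exponent. The logarithmic factors are not sharp, and for anomalies with very heavy tails our bounds can differ by a further factor of up to $k$. Finally, Lemma \ref{lem:noise} concerns scalar measurements, so several exact measurements of the same realization would need an additional argument.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:noise}}
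\label{apx:noise}

Smoothness estimates of this kind are known \cite{BKZ}. We give a direct argument in order to track the dependence on $d$.

\begin{IEEEproof}
Let $q$ have degree at most $d$ in at most $n$ standard Gaussian variables, with standard deviation $v>0$. Let $Z\sim\cN(0,1)$ be independent of them. We first show that, for every $\eta>0$,
\begin{equation}\label{eq:smooth}
\TV\big(q(\bX),\,q(\bX)+\eta Z\big)\le Cd\,(n\eta/v)^{1/(2d)}.
\end{equation}
By scaling, take $v=1$. We may assume $n\eta\le1$. The Gaussian Poincar\'e inequality gives an index $j$ with $\E(\partial_jq)^2\ge1/n$. By \eqref{eq:CW}, for any $\lambda>0$,
\[
\Pb(|\partial_jq|\le\lambda)\le Cd(\lambda\sqrt n)^{1/d}.
\]

Fix the other coordinates and regard $q$ as a function of $t=X_j$. Apart from finitely many points, the set $\{|q'|>\lambda\}$ is a union of at most $3d$ intervals, on each of which both $q$ and $|q'|$ are monotone. Let $\varphi$ be the standard Gaussian density. The image under $q$ of the Gaussian measure on such an interval has density $\varphi(t)/|q'(t)|$ at $q(t)$. Extended by zero, this density has variation at most $C/\lambda$. Translating it by $y$ therefore changes it by at most $C|y|/\lambda$ in $L^1$.

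Summing over the intervals, and averaging over the other coordinates and $y=\eta Z$, we bound the left side of \eqref{eq:smooth} by $Cd(\lambda\sqrt n)^{1/d}+Cd\eta/\lambda$. The choice $\lambda=\sqrt\eta$ proves \eqref{eq:smooth}.

Now let $\eta=(C_0nd)^{-8d}$ with $C_0$ large. If $v\ge\sqrt\eta$, the right side of \eqref{eq:smooth} is at most $Cd\sqrt n\,(C_0nd)^{-2}\le1/n$. This proves the assertion about $Q$. It also proves the first alternative whenever $Q_{i,x}$ has variance at least $\eta$.

Otherwise $Q^\eta_{i,x}$ has variance at most $2\eta$. By Chebyshev's inequality, it gives mass at least $3/4$ to an interval $I$ of half-length $3\sqrt\eta$. For every constant $y$ we have $\E(g(\bX)-y)^2\ge1$, so \eqref{eq:CW} gives
\[
Q^\eta(I)\le Cd(3\sqrt\eta)^{1/d}\le n^{-4}.
\]
Data processing for the indicator of $I$ yields $D(Q^\eta_{i,x}\,\|\,Q^\eta)\ge3\log n-\log2\ge\log n$.
\end{IEEEproof}

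\subsection{Proof of Lemma \ref{lem:adaptive}}
\label{apx:adaptive}

We use a stopping argument from the theory of Hellinger processes \cite{JS}.

\begin{IEEEproof}
Take a successful adaptive scheme with $m$ measurements. Fix the positions of $k-1$ anomalies, and let the last one be uniform among the other $n'=n-k+1\ge\max\{2,n/2\}$ indices. Fix the seed and all realizations of the known anomalies so that the average success probability is at least $3/4$. We obtain a deterministic adaptive scheme of degree at most $d$ in $n'$ variables. Let $\Pb_i$ be the law of its observations when $i$ is anomalous, and $\Pb_0$ their law when all $n'$ variables are nominal.

Let $h_{i,j}$ be the squared Hellinger distance between the conditional laws of $Y^j$ under $\Pb_i$ and $\Pb_0$. It is determined by $Y^1,\dots,Y^{j-1}$, and $\sum_ih_{i,j}\le\Delta$ for every history.

Fix $i$. Let $\ell_j$ be the density, evaluated at $Y^j$, of the absolutely continuous part of the first conditional law with respect to the second. Put $R_0=1$ and $R_j=\prod_{l\le j}\sqrt{\ell_l}$. Under $\Pb_0$, the process $R_j^2$ is a nonnegative supermartingale, and
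\[
\E_0[R_j\mid Y^1,\dots,Y^{j-1}]=R_{j-1}(1-h_{i,j}).
\]
The maximal inequality gives $\Pb_0(\max_jR_j>t)\le t^{-2}$, so $\E_0\max_jR_j\le2$.

Let $\epsilon=2^{-10}$, and let $\theta$ be the largest $j\in\{0,\dots,m\}$ with $\sum_{l\le j}h_{i,l}\le\epsilon$. This is a stopping time, because $h_{i,j+1}$ is known at time $j$. Then
\[
\E_0R_\theta=1-\E_0\sum_{j\le\theta}R_{j-1}h_{i,j}\ge1-2\epsilon.
\]
Together with $\E_0R_\theta^2\le1$, this gives $\E_0(1-R_\theta)^2\le4\epsilon$. Hence
\[
\E_0\max\{0,1-R_\theta^2\}\le2\,\E_0|1-R_\theta|\le4\sqrt\epsilon=1/8.
\]

Let $F_i$ be the event that the decoder does not name $i$ as the remaining anomaly. Then
\[
\Pb_i(F_i)\ge\E_0[R_m^2;F_i]\ge\Pb_0(F_i)-\Pb_0(\theta<m)-\frac18
\ge\Pb_0(F_i)-\frac1\epsilon\,\E_0\sum_{j=1}^mh_{i,j}-\frac18.
\]
The complements of the $F_i$ are disjoint. Averaging over $i$ therefore gives
\[
\frac14\ge1-\frac1{n'}-\frac{m\Delta}{\epsilon n'}-\frac18.
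\]
Since $n'\ge2$, we conclude that $m\ge\epsilon n'/(8\Delta)\ge cn/\Delta$.
\end{IEEEproof}

\end{document}
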